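# Lower bounds for multi-sensor multi-Bernoulli filtering of closely spaced targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-sensor multi-Bernoulli (MS-MeMBer) filter processes all sensors jointly and then replaces the posterior by a multi-Bernoulli density with the same first moment. We bound what can be gained by improving this replacement. We consider $n$ targets along a line in $\mathbb R^d$ at spacing of order $\varepsilon$, without births or deaths, observed by $s$ identical linear-Gaussian sensors with missed detections and clutter. The prior and process covariances are proportional to $1/s$, no association hypothesis is discarded, and the limit $s\to\infty$ is taken first. In this limit the MS-MeMBer filter, its marginal version and the filter that uses the best Kullback-Leibler fit all have the same error. For stationary targets with a wide prior and $\varepsilon\to0$, any number of scans up to $\exp(o(\varepsilon^{-2(n-1)}))$ is worth at most $(n+1)/(n-1)$ scans, which is three for a pair. For a stationary pair and any fixed number of scans, a constant bound holds for every first-moment-matching approximation whose components do not straddle targets. For a pair with white noise acceleration, the normalized steady-state squared error is of order $\varepsilon^{-4}$, against $\varepsilon^{-2}$ for a single scan and $O(\varepsilon^{-3/2})$ for the Bayes filter. With kinematic models of higher order and small $\varepsilon$, the limiting filter for a pair is unstable. A multi-Bernoulli filter that gives up first-moment matching stays within a factor $nd$ of the Bayes error.

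**Index Terms:** Random finite sets, multi-sensor multi-Bernoulli filter, closely spaced targets, lower bounds.

## I. Introduction

Practical multi-target filters keep their complexity under control by returning to a simple family of densities after every scan. The multi-sensor cardinalized probability hypothesis density (MS-CPHD) filter [2] uses iid cluster densities. The marginal multi-Bernoulli filter [3] and the belief propagation tracker [4] use one independent component per potential target. The variational filter [5] seeks the multi-Bernoulli density that is closest in Kullback-Leibler (KL) divergence.

The MS-MeMBer filter of Saucan, Coates and Rabbat [1] approximates only once per scan, after an exact update with all sensors. Its approximation preserves the first moment, or probability hypothesis density (PHD). This requirement does not determine the Bernoulli components, and [1, Sec. IV] names three possible refinements: clustering the updated densities, matching the cardinality distribution, and minimizing the KL divergence. One could also replace the greedy selection of hypotheses by full enumeration. We ask how close such refinements can bring the filter to the Bayes filter.

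The closest earlier result is encouraging. Braca, Marano, Matta and Willett [6] showed that the PHD of a static scene yields asymptotically efficient estimates as the number of sensors grows. That result concerns a single update. For recursive filters, the best known difficulty with close targets is track coalescence, which is reviewed in [7] and mitigated by the KL fit [5]. It is also well known that neglecting cross-covariances can make a filter overconfident [8], and block-diagonal Kalman filters are studied in [9] for systems coupled through a common input. We are not aware of an earlier lower bound on the estimation error of a recursive multi-Bernoulli filter that uses the best possible fit.

In this paper we prove such bounds in the many-sensor limit of the linear-Gaussian model of [1], for the collinear groups described in Section II. In this limit the number of targets is recovered, the tracks do not coalesce, and the first update is optimal. Nevertheless, with the original, marginal or KL-optimal approximation, a close group of $n$ stationary targets is located no better than it could be from $(n+1)/(n-1)$ scans, over a nearly exponential time horizon. For a slowly moving close pair, these filters are worse by an unbounded factor than discarding the past. We also bound all local PHD-matching approximations for a stationary pair, and show that wider components remove the loss up to a constant factor.

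Section II gives the model and Section III the filters. Their many-sensor limit is derived in Section IV. The lower bounds are stated in Section V, and Section VI concludes. Proofs are collected in the appendices.

## II. Random Finite Sets and Tracking Model

### A. Multi-Bernoulli densities

A multi-Bernoulli random finite set (RFS) is a union of finitely many independent components $(r_l,p_l)$. Component $l$ is empty with probability $1-r_l$ and otherwise holds one point with density $p_l$. The PHD is $D=\sum_l r_lp_l$, and the multi-target density satisfies

$$
q(\{x_1,\dots,x_N\})=\sum_{l_1,\dots,l_N\text{ distinct}}\ \prod_{j=1}^N r_{l_j}p_{l_j}(x_j)\prod_{l\notin\{l_1,\dots,l_N\}}(1-r_l)\ \le\ \prod_{j=1}^N D(x_j). \tag{1}
$$

### B. Target kinematic model

There are $n\ge2$ targets in $\mathbb R^d$, with no births or deaths. Their nominal positions are

$$
\bar y_j=\varepsilon a_j e,\qquad j=1,\dots,n,
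$$

where $e$ is the first coordinate vector, the $a_j$ are fixed distinct reals, and $0<\varepsilon\le1$. For a *pair* we take $n=2$ and $a_1=-a_2=1/2$.

A state consists of the position and its first $m-1$ derivatives. The nominal state $\bar x_j$ has position $\bar y_j$ and zero derivatives. On each axis the transition matrix is $F=\exp(\mathsf N)$, where $\mathsf N$ is the $m\times m$ upper shift matrix, and $H=[1\ 0\ \cdots\ 0]$ extracts the position. The process noise is Gaussian with covariance $Q/s$, where $s$ is the number of sensors. At scan 1, target $j$ is Gaussian with mean $\bar x_j$ and covariance $P_1/s\succ0$ on each axis. Targets and axes are independent. We use the same letters $F,H,Q,P_1$ for the matrices stacked over axes and targets.

The factor $1/s$ makes the prediction and the new scan carry information of the same order as $s$ grows. Stationary targets have $m=1$ and $Q=0$. The white noise acceleration model of [1] has

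$$
m=2,\qquad F=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad Q=\sigma_v^2\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix},\quad\sigma_v>0. \tag{2}
$$

### C. Measurement model

The sensors are identical and conditionally independent. Each detects each target with probability $p_D\in(0,1]$ and reports its position plus standard Gaussian noise. Each also reports Poisson clutter, uniform on a fixed cube centered at the origin. The clutter rate may be zero.

Let $Z_{i,k}$ be the measurement set of sensor $i$ at scan $k$, and let $\ell(Z|X)$ be the single-sensor multi-target likelihood. For $n$ targets it depends only on the stacked positions $y\in\mathbb R^{nd}$. Its Fisher information at $\bar y$ is denoted by $J$. All filters use the true model and the true prior.

Positive constants $c,C$ may change from line to line. They depend only on $n,d,m,Q$, the $a_j$ and the sensor model.

## III. Multi-Sensor Multi-Bernoulli Filters

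### A. Approximation rules

At scan $k$ a filter applies Bayes' rule, with all sensors and all hypotheses, to its predicted density $\pi_k^-$. This gives an updated density $\pi_k$. A *rule* then replaces $\pi_k$ by a multi-Bernoulli density $q_k$, whose exact prediction is $\pi_{k+1}^-$. We single out three rules.

- **Splitting.** There is one component for each predicted component $l$ and each multi-sensor measurement subset $W$, which holds at most one measurement per sensor. Its existence probability is the posterior probability that $l$ exists and generated exactly $W$. Its density is the corresponding conditional density. This is the untruncated MS-MeMBer filter. The proofs also cover the version in [1, Sec. IV] that keeps a separate copy for each global association.
- **Merging.** All components that descend from the same predicted component are clustered into one. This is the marginalization underlying [3], [4].
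- **KL fit.** The density $q_k$ minimizes $\mathrm{KL}(\pi_k\|q)$, up to an error tending to zero with $s$, over all multi-Bernoulli densities. The number and shape of the components are unrestricted.

Let the *cell* $\mathbb X_j$ be the set of states whose position is nearest to $\bar y_j$, with ties broken arbitrarily. A rule is *PHD-matching* if $q_k$ and $\pi_k$ have the same PHD. It is *local* if, at every scan, its components can be assigned to cells $j(l)$ so that

$$
\sum_l r_l\big(1-p_l(\mathbb X_{j(l)})\big)\to0\quad\text{in probability as }s\to\infty. \tag{3}
$$

Locality only excludes components that straddle different targets. A rule may depend on all measurements received so far.

### B. Error criterion

We estimate the state of target $j$ by the coordinatewise median of the PHD of $\pi_k$ restricted to $\mathbb X_j$. Let $\hat y_k$ and $y_k^*$ be the stacked estimated and true positions. When $\sqrt s(\hat y_k-y_k^*)$ converges in distribution as $s\to\infty$, the expected squared norm of the limit is the *risk* $R_k$. Equivalently, $R_k$ is the mean of the limit law of $ns$ times the squared optimal sub-pattern assignment (OSPA) distance of order 2.

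We compare $R_k$ with the risk $R_k^{\rm B}$ of the Bayes filter, and with

$$
R_{\rm one}=\operatorname{tr}J^{-1},
$$

the risk of an efficient estimator that uses only the current scan.

## IV. The Many-Sensor Limit

Close targets have one poorly observed pattern of joint displacement. Let $v$ be the unit vector with $v_j\propto1/\prod_{l\ne j}(a_j-a_l)$. All its entries are nonzero, and it spans the solutions of $\sum_jv_ja_j^p=0$ for $p=0,\dots,n-2$. Put $V=\{(v_1x,\dots,v_nx):x\in\mathbb R^d\}$. The first lemma is proved in Appendix A.

**Lemma IV.1.** *For all $w=(w_1,\dots,w_n)\in\mathbb R^{nd}$,*

$$
c\sum_{p=0}^{n-1}\varepsilon^{2p}\Big|\sum_ja_j^pw_j\Big|^2\le w^TJw\le|w|^2. \tag{4}
$$

*For $w\in V$ we also have $w^TJw\le C\varepsilon^{2(n-1)}|w|^2$. In particular, $J\succ0$ and $R_{\rm one}=\Theta(\varepsilon^{-2(n-1)})$.*

For the rest of this section, $\varepsilon$ and $k$ are fixed and $s\to\infty$. We use local coordinates $u_j=\sqrt s(x_j-\bar x_j)$, in which the law of the true trajectory $u_k^*$ does not depend on $s$. For a density $\nu$ of $u=(u_1,\dots,u_n)$, let $\nu_j$ be its marginals and let $[\nu]$ be the density of the RFS $\{\bar x_j+u_j/\sqrt s\}_{j=1}^n$. Single-target densities are identified across the two coordinate systems.

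Let $G$ be the event that every cell holds exactly one target. We write $\approx$ when the $L^1$ distance tends to zero in probability. A sequence of random densities is *tight* if the sequence of their expectations is tight. Finally, define

$$
\xi_k=(sJ)^{-1/2}\sum_{i=1}^s\nabla_y\log\ell(Z_{i,k}|y_k^*),\qquad \eta_k=Hu_k^*+J^{-1/2}\xi_k,
$$

$$
L_k(u)=\exp\Big(-\tfrac12\big|J^{1/2}(Hu-\eta_k)\big|^2\Big).
$$

The next lemma says that a scan acts as one Gaussian measurement $\eta_k$. It is a Bernstein-von Mises statement in the spirit of [6], allowing random priors that may be wrong about the cardinality. The proof is in Appendix B.

**Lemma IV.2.** *Jointly with the true local trajectory, $\xi_1,\dots,\xi_k$ converge in distribution to standard Gaussian vectors that are independent of each other and of that trajectory.*

*Let $\pi_k^-$ and a tight density $f$ depend on the earlier scans and the true trajectory. Suppose that $\pi_k^-(G)\ge c$ with probability tending to one, and that $\pi_k^-(\cdot|G)\approx[f]$. Then $\nu\propto fL_k$ is tight and*

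$$
\int(1+|X|)\,\big|\pi_k(X)-[\nu](X)\big|\,\delta X\to0\quad\text{in probability}. \tag{5}
$$

*In particular, the PHD of $\pi_k$ is $\approx\sum_j\nu_j$.*

The next update therefore depends on an approximation through its conditional law on $G$. A local PHD-matching rule has little freedom in choosing this law, as shown in Appendix C.

**Lemma IV.3.** *Suppose that (5) holds with $\nu$ tight, and that $q_k$ is local and PHD-matching. Let $\varrho_j$ be the largest existence probability assigned to cell $j$. Then $q_k(G)\ge4^{-n}$ with probability tending to one, and $q_k(\cdot|G)\approx[\prod_jf_j]$ for probability densities $f_j$ with*

$$
f_j\le\frac{\nu_j}{1-\varrho_j+\varrho_j^2}\le\frac43\,\nu_j. \tag{6}
$$

Let $\operatorname{bd}(\Sigma)$ denote $\Sigma$ with all blocks between different targets set to zero. The following theorem is proved in Appendix D.

**Theorem IV.4.** *In the model of Section II, fix $\varepsilon$ and $k$. For splitting, merging and the KL fit, (5) holds with $\nu=\mathcal N(\hat u_k,\Sigma_k)$, where $\hat u_0=0$ and*

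$$
\begin{aligned}
\Sigma_k&=(P_k^{-1}+H^TJH)^{-1},\\
\hat u_k&=F\hat u_{k-1}+\Sigma_kH^TJ(\eta_k-HF\hat u_{k-1}),\\
P_{k+1}&=F\operatorname{bd}(\Sigma_k)F^T+Q.
\end{aligned} \tag{7}
$$

*The same holds for the untruncated MS-CPHD filter. For the Bayes filter it holds with $\operatorname{bd}$ omitted.*

The medians are then $\hat u_k+o_P(1)$ in local coordinates. Hence $R_k$ exists and equals the mean squared position error of the linear filter (7) when the $\xi_k$ are independent standard Gaussians. Thus neither merging nor the KL fit improves the risk of the original filter.

## V. Lower Bounds

### A. Stationary targets

Along $V$, the displacement of one target determines the displacements of all the others. Each of the $n$ marginals therefore contains everything known about this direction, and their product counts it $n$ times. After $T$ scans, scan $k$ carries weight $n^{T-k}$. Appendix E makes this precise.

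**Theorem V.1.** *Let the targets be stationary, with the wide prior $P_1=\varepsilon^{-2n}$. Consider splitting, merging or the KL fit. Let $\varepsilon\to0$, and let $T=T(\varepsilon)\ge1$ satisfy $\varepsilon^{2(n-1)}\log T\to0$. Then*

$$
\frac{R_T}{R_{\rm one}}=\frac{n-1}{n+1}\cdot\frac{n^T+1}{n^T-1}+o(1),\qquad\text{whereas}\qquad\frac{R_T^{\rm B}}{R_{\rm one}}\le\frac1T. \tag{8}
$$

*For fixed $T$, the variance reported by the filter satisfies $\operatorname{tr}\Sigma_T/R_{\rm one}\to(n-1)/(n^T-1)$.*

For a pair, the effective number of scans $R_{\rm one}/R_T$ has limiting values $1,\ 9/5,\ 7/3,\ 45/17,\dots$, which increase to $3$. For a large group, almost nothing is gained after the first scan, although the reported variance falls geometrically.

### B. Arbitrary local rules

One might hope to do better with another clustering, with cardinality matching, or with components tuned to the whole measurement history. For local rules, the factor $4/3$ in (6) is too small to undo the double counting. The proof is in Appendix F.

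**Theorem V.2.** *Consider a stationary pair with $P_1=\varepsilon^{-2}$. There is a constant $c_0>0$, depending only on $d$ and the sensor model, with the following property. For every $T$ there is $\varepsilon_T>0$ such that, for all $\varepsilon<\varepsilon_T$ and every local PHD-matching rule,*

$$
\liminf_{s\to\infty}\ \mathbb P\Big(|\hat y_T-y_T^*|\ge\frac1{\varepsilon\sqrt s}\Big)\ge c_0.
$$

*Consequently $\liminf_s s\,\mathbb E|\hat y_T-y_T^*|^2\ge cR_{\rm one}\ge cT\,R_T^{\rm B}$.*

### C. Moving targets

With moving targets, the filter can be much worse than an estimator with no memory. The next theorem is proved in Appendix G.

**Theorem V.3.** *Consider a pair with fixed $Q\succ0$ and $P_1=Q$, under splitting, merging or the KL fit. Let $\varepsilon$ be sufficiently small.*

*(a) For the white noise acceleration model (2) and all sufficiently large $k$, depending on $\varepsilon$,*

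$$
c\,\varepsilon^{-4}\le R_k\le C\varepsilon^{-4},\qquad R_{\rm one}\le C\varepsilon^{-2},\qquad R_k^{\rm B}\le C\varepsilon^{-3/2}.
$$

*(b) For $m\ge3$, we have $R_k\to\infty$ as $k\to\infty$, whereas $R_k^{\rm B}\le R_{\rm one}$ for all $k$.*

The filter applies a gain of order at most $\varepsilon^2$ to the separation and to each of its derivatives. For $m=2$ this produces a barely damped oscillation. For $m\ge3$ the oscillation grows.

### D. Giving up first-moment matching

The multi-Bernoulli family itself does not force these losses. Consider the *widening* rule, which outputs $n$ Gaussian components with existence probability one, centered at the state estimates. On each axis their covariance is $\Sigma_k^\flat/s$. Here $\Sigma_k^\flat$ is the posterior covariance of a one-axis Kalman filter with parameters $F,Q,P_1$ and measurement variance $1/\lambda_{\min}(J)$. This is a conservative approximation in the sense of [8].

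**Proposition V.4.** *In the model of Section II, the widening rule satisfies $R_k\le nd\,R_k^{\rm B}$ for every $k$ and $\varepsilon$.*

The proof is in Appendix G. Since widening is local, the PHD-matching assumption in Theorem V.2 cannot be dropped.

## VI. Conclusions

In the many-sensor limit studied here, full enumeration combined with the best KL fit leaves the MS-MeMBer filter with an unbounded loss against the Bayes filter. For a close stationary pair, the same is true of every local PHD-matching rule. Components wider than the posterior PHD remove the loss up to a factor $nd$.

All results take $s\to\infty$ first, and we give no rate in $s$. They concern the untruncated update, so they do not describe the additional effect of greedy hypothesis selection. We do not treat general rules whose components straddle several targets.

## Appendix A: Proof of Lemma IV.1

The argument uses the moment comparison familiar from Gaussian mixtures [10].

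**Lower bound.** For a polynomial $f$ on $\mathbb R^d$, replace each monomial by the corresponding product of Hermite polynomials. The resulting $\tilde f$ satisfies $\mathbb E\tilde f(z)=f(x)$ for $z\sim\mathcal N(x,I)$. The statistic $S=\sum_{z\in Z}\tilde f(z)$ has mean $p_D\sum_jf(y_j)$ plus a constant, and variance at most $C$ at $\bar y$. The Cramér-Rao inequality gives $(\partial_w\mathbb ES)^2\le Cw^TJw$.

Take $f(x)=(x^{(1)})^px^{(t)}$ with $0\le p<n$ and $1\le t\le d$. At $\bar y$, the derivative $\partial_w\mathbb ES$ is a positive constant times $\varepsilon^p\sum_ja_j^pw_j^{(t)}$. Summing over $p$ and $t$ proves the lower bound.

**Upper bounds.** Suppose every target produces a measurement $z_j\sim\mathcal N(y_j,I)$. The labeled list has Fisher information $I$. The set $Z$ is obtained by shuffling this list, deleting entries at random and adding clutter. None of these steps increases the information, so $J\preceq I$.

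Relative to the standard Gaussian measure, the shuffled list has density

$$
\Theta(y,z)=\frac1{n!}\sum_\sigma\exp\Big(\sum_jz_{\sigma(j)}\cdot y_j-\tfrac12|y|^2\Big).
$$

Its Taylor polynomial of degree $n-1$ at $y=0$ is symmetric in $y_1,\dots,y_n$. Symmetric polynomials in vector variables are generated by power sums, so this one is a polynomial in sums $\sum_jf(y_j)$ with $\deg f\le n-1$. Along $w=(v_jx)_j$, such a sum has derivative $\sum_jv_j(\partial_xf)(\varepsilon a_je)$ at $\bar y$. This is zero because $\partial_xf$ has degree at most $n-2$.

Taylor's theorem now gives $|\partial_w\Theta(\bar y,z)|\le C\varepsilon^{n-1}|w|\exp(C|z|)$. Also $\Theta(\bar y,z)\ge c\exp(-C|z|)$. Integrating $(\partial_w\Theta)^2/\Theta$ against the Gaussian measure proves the bound on $V$. Finally, the Vandermonde matrix $(a_j^p)$ is invertible, so $\lambda_{\min}(J)$ is of order $\varepsilon^{2(n-1)}$. ∎

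## Appendix B: Proof of Lemma IV.2

We follow the usual combination of local expansion and testing [11, Chs. 7, 10]. Condition on the true trajectory and the earlier scans, and put

$$
\rho(X)=\prod_{i=1}^s\frac{\ell(Z_{i,k}|X)}{\ell(Z_{i,k}|y_k^*)}.
$$

Then $\pi_k\propto\rho\,\pi_k^-$. For any event $A$ determined by scan $k$,

$$
\mathbb E[\rho(X)1_A]\le\mathbb P_X(A), \tag{9}
$$

where $\mathbb P_X$ is the law of the scan when the target set is $X$.

**Local expansion.** For $n$ targets, $\ell(Z|y)$ is a finite nonnegative combination of products of Gaussian densities, and its support does not depend on $y$. For bounded $y$, the first three derivatives of $\log\ell$ are at most $C(1+\max_{z\in Z}|z|)^3$. This envelope has bounded moments, and the Fisher information is continuous in $y$.

Since $y_k^*\to\bar y$, the Lindeberg theorem gives the limit of $\xi_k$. Conditional independence of the scans gives the joint limit. Taylor's theorem and the law of large numbers give, for each fixed $M$,

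$$
\sup_{|u|\le M}\Big|\log\rho(u)-\log\frac{L_k(u)}{L_k(u_k^*)}\Big|\to0\quad\text{in probability}. \tag{10}
$$

**Excluding $G^c$.** For a bounded function $g$, let $S_g=s^{-1}\sum_i\sum_{z\in Z_{i,k}}g(z)$. Its variance under $\mathbb P_X$ is $O((1+|X|)/s)$. We claim that there are finitely many such functions and a number $\delta>0$ with

$$
\max_g\big|\mathbb E_XS_g-\mathbb E_{\bar y}S_g\big|\ge\delta(1+|X|)\qquad\text{for all }X\notin G.
$$

For $|X|\ne n$, take $g=1$. If $|X|=n$ and $X\notin G$, some cell is empty. The positions then lie in a compact subset of $(\mathbb R^d\cup\{\infty\})^n$ that contains no permutation of $\bar y$. Regard a point at infinity as producing no measurement. Gaussian convolution is injective, so each element of this compact set is separated from $\bar y$ by some compactly supported continuous $g$. A finite subcover proves the claim.

Let $A$ be the event that all these statistics lie within $\delta/2$ of their nominal means. Under the truth, $\mathbb P(A)\to1$. Chebyshev's inequality gives $(1+|X|)\mathbb P_X(A)=O(1/s)$ uniformly on $G^c$. By (9),

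$$
\int_{G^c}(1+|X|)\,\rho\,\pi_k^-\,\delta X\to0\quad\text{in probability}.
$$

**Conclusion.** By (9), $\rho\,\pi_k^-(\cdot|G)\approx\rho\,[f]$. The integral of $\rho f$ over $|u|>M$ has conditional mean at most $f(|u|>M)$. The integral of $fL_k/L_k(u_k^*)$ over that region is at most $\exp(|\xi_k|^2/2)f(|u|>M)$. Tightness and (10) therefore give $\rho f\approx fL_k/L_k(u_k^*)$.

Tightness of $f$ and $\eta_k$ also keeps $\int fL_k$ bounded away from zero in probability. Thus $\nu$ is tight, and $\int\rho\,\pi_k^-\,\delta X$ is bounded away from zero in probability. Normalizing proves (5). ∎

## Appendix C: Proof of Lemma IV.3

Delete each point that falls outside the cell assigned to its component. By (3), this changes $q_k$, its PHD and each $\varrho_j$ by $o_P(1)$. The cells are now independent. Cell $j$ has PHD $D_j\approx\nu_j$, and its count $N$ has mean $\mu=1+o_P(1)$. Therefore

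$$
\mathbb P(N=1)\ge2\mathbb P(N\ge1)-\mu\ge2(1-\exp(-\mu))-\mu\to1-2\exp(-1)>\tfrac14.
$$

This proves the bound on $q_k(G)$.

Write $\varrho$ for the largest existence probability in the cell, and suppose first that $\varrho<1$. Given $N=1$, the point has density

$$
f_j'=\frac{\sum_lr_lp_l/(1-r_l)}{\sum_lr_l/(1-r_l)}\le\frac{D_j/(1-\varrho)}{\varrho/(1-\varrho)+\mu-\varrho}=\frac{D_j}{1-\varrho+\varrho^2+o_P(1)},
$$

where the sums run over the components of the cell. If $\varrho=1$, the point belongs to the sure component, so $f_j'\le D_j$.

Put $K=1/(1-\varrho_j+\varrho_j^2)\in[1,4/3]$. In both cases $\int(f_j'-K\nu_j)_+=o_P(1)$. Truncate $f_j'$ at $K\nu_j$, and redistribute the removed mass in proportion to $(K\nu_j-f_j')_+$. There is enough room because $K\ge1$. The result $f_j\approx f_j'$ satisfies (6). ∎

## Appendix D: Proof of Theorem IV.4

We use induction on $k$. The prior satisfies the assumptions of Lemma IV.2. Suppose (5) holds with $\nu=\mathcal N(\hat u_k,\Sigma_k)$. It suffices to show that

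$$
q_k(G)\ge c\ \text{ with probability tending to one},\qquad q_k(\cdot|G)\approx\Big[\prod_j\nu_j\Big]. \tag{11}
$$

In each case below, either $q_k$ has PHD $\approx\sum_j\nu_j$, or $q_k\approx[\prod_j\nu_j]$. Since $F\bar x_j=\bar x_j$, the probability that any target changes cell during prediction tends to zero. Prediction does not increase $L^1$ distances. Hence (11) gives the assumptions of Lemma IV.2 at scan $k+1$ with $f=\mathcal N(F\hat u_k,P_{k+1})$, and multiplying by $L_{k+1}$ gives (7).

For the Bayes filter, the same induction uses $\nu$ in place of $\prod_j\nu_j$. For the MS-CPHD filter, the approximation consists of $n$ independent draws from the normalized PHD, so (11) holds with $q_k(G)\to n!/n^n$. This also covers its iid approximation of the initial prior.

**Splitting.** Every component is Gaussian with covariance $O(1/s)$, uniformly over components. Fix $\delta$ smaller than one sixth of the least nominal spacing. The PHD has mass $o_P(1)$ at positions farther than $\delta$ from all $\bar y_j$. Hence the components whose mean position is farther than $2\delta$ from all $\bar y_j$ have total existence probability $o_P(1)$. Each remaining component has mass $1-o(1)$ in one cell. So the rule is local.

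Call a sensor *ambiguous* if it reports exactly $n$ measurements, all in the unit ball. With probability tending to one, at least $cs$ sensors are ambiguous. Condition on the measurements and on $n$ target positions in a fixed ball that contains the $\bar y_j$ in its interior. The associations of different sensors are then independent.

For an ambiguous sensor, each of the $n!$ complete assignments has conditional probability at least some $c'>0$. Since $n\ge2$, any prescribed outcome for a given target has probability at most $1-c'$. The probability that some target generated a prescribed $W$ is thus at most $n(1-c')^{cs}$. By (5), all other target sets have posterior probability $o_P(1)$. It follows that $\varrho_j\to0$. Then (6) forces $f_j\approx\nu_j$, which proves (11).

**Merging.** There are $n$ components, each with existence probability one. Inductively, predicted component $j$ has mass $1-o_P(1)$ in $\mathbb X_j$. By (9) and the lower bound on the normalizing constant in Appendix B, the same is true after the update. So the rule is local with $\varrho_j=1$, and (6) gives (11).

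**KL fit.** Write $\pi=\pi_k$ and $q=q_k$, and let $\mu=\sum_lr_l$ be the mean cardinality of $q$. The least divergence is finite, because $\pi$ has a bounded density with respect to the multi-Bernoulli $\pi_k^-$. Regard $\pi_G=\pi(\cdot|G)$ as a density on $\prod_j\mathbb X_j$, and let $g=\prod_jg_j$ be the product of its marginals. By (5), $\tau=\int_{G^c}(1+|X|)\pi\,\delta X=o_P(1)$.

We first build a competitor. Put $t=\tau+1/s$ and $\theta=t/(1+\mu)$. Let $q'$ have the components $(1-t,g_j)$ together with all $(\theta r_l,p_l)$. By (1),

$$
q'(X)\ge t^n\theta^{|X|}q(X)\ \text{ for all }X,\qquad q'\ge(1-t)^{n+1}g\ \text{ on }G.
$$

Near-optimality gives $\mathbb E_\pi\log(q'/q)\le o(1)$. Since $\tau\log(1/t)=o_P(1)$, we obtain

$$
\mathbb E_{\pi_G}\log(g/q)\le o_P(1)\,\big(1+\log(1+\mu)\big). \tag{12}
$$

Next we bound $q$ on $G$ by a product, using the scaling idea behind Gurvits' capacity [12]. Let $N_j$ be the count in cell $j$, and define

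$$
\Psi(h)=\log\mathbb E_q\exp\sum_jh_j(N_j-1),\qquad h\in\mathbb R^n.
$$

This function is smooth and bounded below by $\log q(G)>-\infty$. Evaluating it at $h=0$ and at $h_j=-\log2$ gives $\inf\Psi\le-(\mu/2-n\log2)_+$. By Ekeland's principle, there is $h$ with $\Psi(h)\le\inf\Psi+1/s$ and $|\nabla\Psi(h)|\le1/s$.

The tilted density $q^h=q\exp(\sum_jh_j(N_j-1)-\Psi(h))$ is again multi-Bernoulli. Its PHD has mass $1+\partial_j\Psi(h)$ in cell $j$. Let $\tilde g_j$ be this PHD restricted to $\mathbb X_j$ and normalized, and put $\tilde g=\prod_j\tilde g_j$. On $G$ we have $q=\exp(\Psi(h))\,q^h$. Applying (1) to $q^h$ gives

$$
\log(\tilde g/q)\ge(\mu/2-n\log2)_+-(n+1)/s\quad\text{on }G. \tag{13}
$$

The left side of (12) equals

$$
\sum_j\mathrm{KL}(g_j\|\tilde g_j)+\mathbb E_{\pi_G}\log(\tilde g/q).
$$

Together, (12) and (13) first show that $\mu$ is bounded in probability. They then show that $\mathrm{KL}(g_j\|\tilde g_j)\to0$ and that $q/\tilde g\to1$ in $\pi_G$-probability. Pinsker's inequality gives $\tilde g\approx g\approx\prod_j\nu_j$.

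Up to a common translation, $\nu$ and $\prod_j\nu_j$ are two fixed nondegenerate Gaussians. Sets of vanishing probability under one therefore have vanishing probability under the other. Hence $q/\tilde g\to1$ in $\tilde g$-probability as well. This implies $\int_G\min(q,\tilde g)\to1$, so $q\approx[\prod_j\nu_j]$ and (11) follows. ∎

## Appendix E: Proof of Theorem V.1

The Bayes error covariance is $(P_1^{-1}+TJ)^{-1}\preceq J^{-1}/T$, which proves the second part of (8).

Put $b=\varepsilon^{2(n-1)}$ and $\Lambda_k=P_k^{-1}$. The true error covariance of (7) satisfies

$$
E_1=\Sigma_1,\qquad E_k=\Sigma_k\Lambda_kE_{k-1}\Lambda_k\Sigma_k+\Sigma_kJ\Sigma_k. \tag{14}
$$

Let $\Pi$ be the orthogonal projection onto $V$. Lemma IV.1 gives

$$
J\succeq cb\,\big(\Pi+\varepsilon^{-2}(I-\Pi)\big),\qquad w^TJw\le Cb|w|^2\ \text{ on }V.
$$

Thus $J$ has $d$ eigenvalues of order $b$, and the others are at least $cb\varepsilon^{-2}$.

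**A fixed number of scans.** Every sequence $\varepsilon\to0$ has a subsequence on which $bJ^{-1}\to S=vv^T\otimes B$. Here $B\succ0$, because $w^TJ^{-1}w\ge1/(w^TJw)$ for unit $w$. Put $t_k=1+n+\dots+n^{k-1}$. We claim that $b\Sigma_k\to S/t_k$.

For $k=1$ this follows from $\Lambda_1/b\to0$ and the identity $\Sigma_k=(I+J^{-1}\Lambda_k)^{-1}J^{-1}$. If it holds for $k$, then

$$
\Lambda_{k+1}/b\to t_k\operatorname{diag}(v_j^{-2})\otimes B^{-1}.
$$

So the limit of $J^{-1}\Lambda_{k+1}$ acts on $V$ as multiplication by $nt_k$. Its eigenvalues are nonnegative, so we may pass to the limit in the identity. Since $1+nt_k=t_{k+1}$, the claim follows.

The same identity gives $b\Sigma_kJ\Sigma_k\to S/t_k^2$. The limit of $\Sigma_k\Lambda_k$ acts on $V$ as multiplication by $nt_{k-1}/t_k$. By (14), $bE_k\to\gamma_kS$, where $\gamma_1=1$ and $t_k^2\gamma_k=n^2t_{k-1}^2\gamma_{k-1}+1$. Hence

$$
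\gamma_k=\frac{1+n^2+\dots+n^{2(k-1)}}{t_k^2}=\frac{n-1}{n+1}\cdot\frac{n^k+1}{n^k-1}.
$$

Taking traces proves both assertions for fixed $T$, since the limiting ratios do not depend on the subsequence.

**Growth of the reported precision.** Let $\omega_k=\lambda_{\min}(\Lambda_k)$. The term $p=0$ in (4) gives $\Lambda_k+J\succeq(\omega_kI_n+c\mathbf 1\mathbf 1^T)\otimes I_d$. Inverting and taking diagonal blocks yields

$$
\omega_{k+1}\ge\omega_k+\frac{c\,\omega_k}{\omega_k+(n-1)c}\ge\omega_k+\frac{\min(\omega_k,c)}n.
$$

So $\omega_k$ grows at least geometrically until it reaches $c$, and at least linearly afterwards. Fix $K$. For small $\varepsilon$ we have $\omega_{K+1}\ge1/\operatorname{tr}\Sigma_K\ge cbt_K$. For $T>K$ it follows that

$$
b\sum_{k=K+1}^T\omega_k^{-1}\le C/t_K+Cb(1+\log T). \tag{15}
$$

**Later scans have little effect.** Put $\tilde E_k=J^{1/2}E_kJ^{1/2}$ and $A_k=I-J^{1/2}\Sigma_kJ^{1/2}$. Then $0\preceq A_k\preceq I$, and (14) becomes

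$$
\tilde E_k=A_k\tilde E_{k-1}A_k+(I-A_k)^2.
$$

This map preserves the property of being at most $I$. Hence $\tilde E_k\preceq I$ for all $k$. Moreover $\tilde E_T=M\tilde E_KM^T+W$, where $M=A_T\cdots A_{K+1}$ and $0\preceq W\preceq I-MM^T$.

For $0\preceq A\preceq I$, convexity of the square in an eigenbasis of $A$ gives

$$
|(I-A)w+Ar|^2\le w^T(I-A)w+|r|^2.
$$

We iterate this inequality, as in the noncommutative union bound [13]. For a unit eigenvector $w$ of $J$ with eigenvalue at most $Cb$, it yields

$$
|w-M^Tw|^2\le\sum_{k=K+1}^Tw^T(I-A_k)w\le Cb\sum_{k=K+1}^T\omega_k^{-1}=:\delta^2.
$$

Therefore $|w^T\tilde E_Tw-w^T\tilde E_Kw|\le4\delta$.

Now $R_k=\sum_ww^T\tilde E_kw/\lambda_w$, summed over an orthonormal eigenbasis of $J$ with eigenvalues $\lambda_w$. The eigenvectors with larger eigenvalues contribute $O(\varepsilon^2)R_{\rm one}$. By (15),

$$
\limsup_{\varepsilon\to0}|R_T-R_K|/R_{\rm one}\le C/\sqrt{t_K}
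$$

along values with $T>K$. Values with $T\le K$ are covered by the first step. Letting $K\to\infty$ proves (8). ∎

## Appendix F: Proof of Theorem V.2

Apply Lemmas IV.2 and IV.3 alternately. They produce random densities $f_{k,j}$ and $\nu_k$ such that (5) holds with $\nu_k$, the $f_{1,j}$ are the prior densities, and

$$
\nu_k\propto f_{k,1}f_{k,2}L_k,\qquad f_{k+1,j}\le\tfrac43\nu_{k,j}. \tag{16}
$$

From now on we use only (16), so the bounds hold for all rules at once.

Use the coordinates $w=\varepsilon u$. The prior and the law of the true position $w^*$ are then standard Gaussian, and

$$
L_k(w)=\exp\big(-\tfrac12|\Gamma(w-w^*)-\xi_k|^2\big),\qquad\Gamma=J^{1/2}/\varepsilon.
$$

By Lemma IV.1,

$$
|\Gamma w|^2\ge c\big(\varepsilon^{-2}|w_1+w_2|^2+|w_1-w_2|^2\big),\qquad|\Gamma(e,-e)|\le C,\qquad\det\Gamma\le C\varepsilon^{-d}. \tag{17}
$$

So there is a constant $C_1$ such that $C_1\varepsilon^d$ bounds $\int L_k^{1/2}dw$, and also bounds the integral of $L_k$ in either variable with the other held fixed.

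**An event of constant probability.** Let $A>3$ be a constant to be chosen, and put $w^\circ=(Ae,-Ae)$. Let the deterministic sequence $\xi_k^\circ$ start at $-\Gamma w^\circ$, move to $0$ in at most $CA$ steps of length at most $1/4$, and then stay there. Consider the event

$$
|w^*-w^\circ|<1,\qquad|\xi_k-\xi_k^\circ|<k/4\quad(1\le k\le T).
$$

By Lemma IV.2, its limiting probability is a product of Gaussian probabilities. The product is at least some $c_0(A)>0$ independent of $\varepsilon$ and $T$, because the Gaussian tails at $k/4$ are summable.

We work on this event. There $|\xi_{k+1}-\xi_k|\le k$, and the maximizer of $L_1$ has norm at most $C$. The constants $c,C$ below do not depend on $A$.

**Normalizing constants.** Put $z_k=\varepsilon^{-d}\int f_{k,1}f_{k,2}L_k$. Integrating over the ellipsoid $L_1\ge\exp(-1/2)$ and using (17) gives $z_1\ge c$. We construct deterministic numbers $\beta_k,\zeta_k$, with $\beta_1=1$ and $\zeta_1\ge0$ constant, such that

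$$
\sup f_{k,j}\le\exp\beta_k,\qquad3C_1/z_k\le\exp\zeta_k.
$$

By (16), we may take $\beta_{k+1}=2\beta_k+\zeta_k$. To find $\zeta_{k+1}$, we exclude three kinds of sets.

1. The set where $f_{k+1,j}<\nu_{k,j}/3$ has $\nu_k$-probability $p\le1/3$, because (16) gives $1\le p/3+4(1-p)/3$.
2. The set where $\nu_{k,j}<f_{k,j}/12$ has $\nu_k$-probability at most $1/12$.
3. The set where $|\Gamma(w-w^*)-\xi_k|>M_k$ has $\nu_k$-probability at most $\exp(\beta_{k+1}-M_k^2/4)$. This equals $1/12$ for $M_k=2\sqrt{\beta_{k+1}+\log12}$.

After excluding these sets for $j=1,2$, a set of $\nu_k$-probability at least $1/12$ remains. On it, $f_{k+1,j}\ge f_{k,j}/36$ and $L_{k+1}\ge L_k\exp(-kM_k-k^2/2)$. Hence

$$
z_{k+1}\ge\frac{z_k\exp(-kM_k-k^2/2)}{12\cdot36^2},
$$

and we may take $\zeta_{k+1}=\zeta_k+Ck^2\sqrt{\beta_{k+1}}$.

These recursions give $\beta_k\ge2^{k-1}$ and $\zeta_k\le Ck^3\sqrt{\beta_k}$. Thus $\beta_{k+1}\le2\beta_k(1+Ck^32^{-k/2})$. The product of the factors in parentheses converges, so

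$$
\beta_k\le C_22^{k-1},
$$

with $C_2$ independent of $A$, $T$ and $\varepsilon$. Choose $A$ so that $(A-3)^2/2=C_2+1$.

**The filter cannot return to the truth.** Define the decreasing half-spaces

$$
\mathcal H_{k,1}=\{(w_1-w_1^*)\cdot e\ge-1-1/k\},\qquad\mathcal H_{k,2}=\{(w_2-w_2^*)\cdot e\le1+1/k\}.
$$

Put $t_k=\exp(\beta_k-(C_2+1)2^{k-1})$. Then $t_{k+1}=t_k^2\exp\zeta_k$ and $t_k\le\exp(-2^{k-1})$. We show by induction that $f_{k,j}\le t_k$ on $\mathcal H_{k,j}$ for $k\le T$. For $k=1$ this holds because both half-spaces lie at distance at least $A-3$ from the origin.

Let $w_1\in\mathcal H_{k+1,1}$ and $w_2\notin\mathcal H_{k,2}$. Then

$$
(w_1+w_2-w_1^*-w_2^*)\cdot e\ge\frac1{k(k+1)}.
$$

Since $|\xi_k|\le CA+k$, (17) gives $L_k(w)\le\exp(-c_T/\varepsilon^2)$ for some $c_T>0$ and all small $\varepsilon$. Choose $\varepsilon_T$ so that, for $\varepsilon<\varepsilon_T$ and $k\le T$, this bound holds and is at most $C_1t_k^2\varepsilon^d$.

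Splitting the integral over $w_2$ according to membership in $\mathcal H_{k,2}$ now gives

$$
\sup_{\mathcal H_{k+1,1}}\nu_{k,1}\le\frac{2C_1t_k^2}{z_k},\qquad\nu_{k,1}(\mathcal H_{k+1,1})\le\frac{2C_1t_k^2}{z_k}.
$$

The same bounds hold for target 2. The first bound and (16) complete the induction. The second gives

$$
\nu_{T,1}(\mathcal H_{T+1,1})\le t_{T+1}\le\exp(-2^T)<\tfrac14.
$$

By (5), the median estimate of target 1 lies outside this half-space, except on an event of vanishing probability. Its error then exceeds $1$ in the coordinates $w$, which is $1/(\varepsilon\sqrt s)$ in the original coordinates. The last assertion follows from $R_{\rm one}\le C\varepsilon^{-2}$ and $R_T^{\rm B}\le R_{\rm one}/T$. ∎

## Appendix G: Proofs of Theorem V.3 and Proposition V.4

For one axis, put $U_\lambda(P)=(P^{-1}+\lambda H^TH)^{-1}$. This matrix increases with $P$ and decreases with $\lambda$. For every column vector $K$,

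$$
U_\lambda(P)\preceq(I-KH)P(I-KH)^T+KK^T/\lambda, \tag{18}
$$

with equality at the Kalman gain $K=\lambda PH^T/(1+\lambda P_{11})$. If a filter uses this gain and its true prediction error covariance is at most $P$, then its updated error covariance is at most $U_\lambda(P)$.

### Proof of Theorem V.3

**Separation into modes.** The sensor model is invariant under coordinate reflections and under exchange of the targets. Therefore $J$ is diagonal in the coordinates $(u_1\pm u_2)/\sqrt2$, axis by axis. Fix an axis. By Lemma IV.1, the sum mode has information $\lambda_+\in[c,1]$, and the difference mode has information $\lambda_-\in[c\varepsilon^2,C\varepsilon^2]$. Both targets have the same predicted covariance, and (7) becomes

$$
P_{k+1}=\tfrac12F\big(U_{\lambda_+}(P_k)+U_{\lambda_-}(P_k)\big)F^T+Q,\qquad P_1=Q. \tag{19}
$$

**The reported covariance is bounded uniformly in $\varepsilon$.** For $\lambda_-=0$, (19) is the Riccati recursion for intermittent observations [14]. We prove the required bound directly. By (18), for any fixed $K$ we have $P_{k+1}\preceq\mathcal L(P_k)+CI$, where

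$$
\mathcal L(P)=\tfrac12FPF^T+\tfrac12F(I-KH)P(I-KH)^TF^T.
$$

The pair $(\mathsf N,H)$ is observable, so we can choose $g$ such that all eigenvalues of $A=\mathsf N-gH/2$ have negative real part. Take $K=\theta\Delta g$ with $\Delta=\operatorname{diag}(1,\theta,\dots,\theta^{m-1})$. Then $\Delta^{-1}F\Delta=\exp(\theta\mathsf N)$ and $\Delta^{-1}KH\Delta=\theta gH$. Hence $\mathcal L$ is similar to a map of the form

$$
P\mapsto P+\theta(AP+PA^T)+O(\theta^2).
$$

For a small fixed $\theta>0$ its spectral radius is below one, so $P_k\preceq CI$. The sequence $P_k$ increases, because (19) is monotone and $P_2\succeq P_1$. It therefore converges to a fixed point $P$ with $Q\preceq P\preceq CI$.

**The true error.** For small $\varepsilon$ we have $\lambda_+\ge\lambda_-$. By (18), (19) and induction, the true prediction error covariance of the sum mode is at most $P_k$. This mode contributes $O(1)$ to the risk.

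In the difference mode, let $K_k$ be the gain and $\Phi_k=F(I-K_kH)$. The true prediction error covariance obeys

$$
E_{k+1}=\Phi_kE_k\Phi_k^T+W_k,\qquad W_k=Q+FK_kK_k^TF^T/\lambda_-. \tag{20}
$$

As $k\to\infty$, the coefficients converge to $K=\lambda_-PH^T/(1+\lambda_-P_{11})$, $\Phi=F(I-KH)$ and $W=Q+O(\varepsilon^2)$. The updated position error variance is $(1-HK_k)^2(E_k)_{11}+(HK_k)^2/\lambda_-$.

**Part (a).** Write $K=(\alpha,\beta)^T$. Recursion (19) preserves the inequality $(P_k)_{12}\ge Q_{12}>0$. So $\alpha$ and $\beta$ are positive and of order $\varepsilon^2$. The matrix

$$
\Phi=\begin{bmatrix}1-\alpha-\beta&1\\-\beta&1\end{bmatrix}
$$

is stable when $0<\alpha<2$ and $0<\beta<4-2\alpha$. Hence $E_k$ converges to the solution of $E=\Phi E\Phi^T+W$. The $(2,2)$ and $(1,2)$ entries of this equation give

$$
E_{12}=\frac{\beta E_{11}}2+\frac{W_{22}}{2\beta},\qquad E_{22}=\beta(1-\alpha-\beta)E_{11}+(\alpha+2\beta)E_{12}-W_{12}.
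$$

Substituting into the $(1,1)$ entry yields

$$
E_{11}=\frac{(2-\alpha)W_{22}/(2\beta)+W_{11}-W_{12}}{\alpha(2-\alpha-\beta/2)}. \tag{21}
$$

This is of order $1/(\alpha\beta)$, that is, of order $\varepsilon^{-4}$.

The limiting Bayes filter is the Kalman filter, so it does at least as well as any fixed gain. Take $\alpha=\lambda_-^{1/4}$ and $\beta=\lambda_-^{1/2}$ in (20). Then $W_{22}=O(1)$, and $W_{11},W_{12}=O(\lambda_-^{-1/2})$. Formula (21) gives an error variance $O(\lambda_-^{-3/4})=O(\varepsilon^{-3/2})$. The sum mode adds at most $1/\lambda_+$. The bound on $R_{\rm one}$ is Lemma IV.1.

**Part (b).** At the fixed point, the last diagonal entry of (19) reads

$$
Q_{mm}=\tfrac12P_{1m}^2\sum_\pm\frac{\lambda_\pm}{1+\lambda_\pm P_{11}}\le P_{1m}^2.
$$

So the last entry $\kappa$ of $K$ has modulus of order $\varepsilon^2$. The characteristic polynomial of $\Phi$, evaluated at $1+z$, is

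$$
z^m+\sum_{p=0}^{m-1}z^{m-1-p}H(F-I)^pFK.
$$

Its constant term is $\kappa$, and its other lower-order coefficients are $O(\varepsilon^2)$. Its roots are therefore $1+o(1)$ times the $m$-th roots of $-\kappa$. For $m\ge3$, one of those $m$-th roots has argument at most $\pi/3$ in modulus. Thus, for small $\varepsilon$, $\Phi$ has an eigenvalue outside the unit circle.

A corresponding eigenvector $x$ has $Hx\ne0$. Otherwise it would be an eigenvector of $F$, whose only eigenvalue is $1$. Hence $|H\Phi^p|\to\infty$ as $p\to\infty$. For every fixed $p$, (20) gives

$$
\liminf_{k\to\infty}(E_k)_{11}\ge H\Phi^pQ(\Phi^p)^TH^T.
$$

So $R_k\to\infty$. For the Bayes filter, $H\Sigma_kH^T\preceq J^{-1}$, which gives $R_k^{\rm B}\le R_{\rm one}$. ∎

### Proof of Proposition V.4

By Lemma IV.2 and induction, the limit of the widening filter is (7) with $\operatorname{bd}(\Sigma_k)$ replaced by $I_{nd}\otimes\Sigma_k^\flat$. Both this filter and the Kalman filter separate into $nd$ modes along the eigenvectors of $J$.

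Every mode has information at least $\lambda_{\min}(J)$. By (18) and induction, its true updated error covariance is at most $\Sigma_k^\flat$. Hence $R_k\le nd\,(\Sigma_k^\flat)_{11}$. In the least informative mode, the Bayes error covariance equals $\Sigma_k^\flat$, so $R_k^{\rm B}\ge(\Sigma_k^\flat)_{11}$. ∎

## References

[1] A.-A. Saucan, M. Coates and M. Rabbat, "A multi-sensor multi-Bernoulli filter," arXiv:1609.05108, 2016.

[2] S. Nannuru, S. Blouin, M. Coates and M. Rabbat, "Multisensor CPHD filter," *IEEE Trans. Aerosp. Electron. Syst.*, 2016; arXiv:1504.06342.

[3] J. L. Williams, "Marginal multi-Bernoulli filters: RFS derivation of MHT, JIPDA and association-based MeMBer," *IEEE Trans. Aerosp. Electron. Syst.*, 2015; arXiv:1203.2995.

[4] F. Meyer, P. Braca, P. Willett and F. Hlawatsch, "A scalable algorithm for tracking an unknown number of targets using multiple sensors," *IEEE Trans. Signal Process.*, 2017; arXiv:1607.07647.

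[5] J. L. Williams, "An efficient, variational approximation of the best fitting multi-Bernoulli filter," *IEEE Trans. Signal Process.*, 2015; arXiv:1403.5022.

[6] P. Braca, S. Marano, V. Matta and P. Willett, "Asymptotic efficiency of the PHD in multitarget/multisensor estimation," *IEEE J. Sel. Topics Signal Process.*, 2013.

[7] T. Kropfreiter, F. Meyer, D. F. Crouse, S. Coraluppi, F. Hlawatsch and P. Willett, "Track coalescence and repulsion in multitarget tracking: An analysis of MHT, JPDA, and belief propagation methods," arXiv:2308.06326, 2023.

[8] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. Amer. Control Conf.*, 1997.

[9] L. Pogorelyuk, C. W. Rowley and N. J. Kasdin, "An efficient approximation of the Kalman filter for multiple systems coupled via low-dimensional stochastic input," arXiv:1911.10443, 2019.

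[10] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

[11] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[12] L. Gurvits, "Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all," *Electron. J. Combin.*, 2008.

[13] P. Sen, "Achieving the Han-Kobayashi inner bound for the quantum interference channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012.

[14] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, 2004.
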